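\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\1{{\bf 1}}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\RR{\mathbb{R}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\def\dd{\,{\rm d}}

\begin{document}

\title{On the best accuracy of threshold estimation\\ in nonlinear TAR processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chigansky and Kutoyants found the asymptotic minimax risk, at the rate $n$, for the threshold of a geometrically mixing nonlinear TAR process with a regular innovation density. We ask how much is gained by the most favourable choice of the two known continuous regression functions, kept a fixed distance apart. For the innovation law $q\N(0,s^2)+(1-q)\N(0,1)$ the answer changes at $q=(\sqrt5-1)/2$. Over uniformly bounded regression functions, the least asymptotic risk, averaged or maximized over the threshold, has order $1$ below this value, $\ln^{-2}(1/s)$ at it, and $s^{2-2/\gamma}$ above it, where $q^\gamma+q^{2\gamma}=1$. For $s=0$, the best rate attainable on a set of thresholds of positive measure is $n$, $n\ln n$ and $n^\gamma$, respectively. The Bayes estimator attains this rate, outside a set of arbitrarily small measure, in a suitable uniformly ergodic model. Above the critical value, the regression functions can be H\"older of every order less than one. If they are locally Lipschitz, the rate $n$ can be beaten only on a null set.
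\end{abstract}

\section{Introduction}

A nonlinear threshold autoregressive (TAR) process is the Markov chain
\begin{equation}\label{model}
X_{j+1}=m(X_j,\theta)+\eps_{j+1},\qquad
m(x,\theta):=h(x)\1_{\{x<\theta\}}+g(x)\1_{\{x\ge\theta\}},
\end{equation}
driven by i.i.d. innovations with a known law. The functions $h$ and $g$ are known too, and the threshold $\theta$ has to be recovered from $X^n=(X_0,\dots,X_n)$. For linear regimes with a jump at the threshold, the least squares estimator converges at the rate $n$ (Chan \cite{Ch93}), and so does the Bayes estimator (Chan and Kutoyants \cite{ChK}). Chigansky and Kutoyants \cite{CK} extended the latter result to nonlinear $h,g$ and non-Gaussian innovations.

The rate $n$ survives under correlated Gaussian noise \cite{CK2}, while weaker recurrence \cite{BHR,CS} or a vanishing jump \cite{HLS} slows the estimators down. Faster rates are known in regression problems where the statistician chooses the design sequentially \cite{BZ,HM,LBM}.

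In \eqref{model} the design is produced by the process, and so it depends on $\theta$. We determine how much this feedback can improve the risk and the rate found in \cite{CK}. We know of no earlier lower bound or example for this question. The following conditions will be used.

\begin{enumerate}
\renewcommand{\theenumi}{({\bf b\arabic{enumi}})}
\renewcommand{\labelenumi}{\theenumi}
\item\label{b1} The parameter set $\Theta=(\alpha,\beta)$ is bounded. The initial value $X_0$ is independent of the innovations, and its law does not depend on $\theta$. The Bayes estimator $\tilde\theta_n$ is the posterior mean for a continuous positive prior density.

\item\label{b2} The functions $h,g$ are continuous on $\RR$, and $\delta:=g-h$ is bounded away from zero on $\Theta$.

\item\label{b3} The innovation law is
$$
\mu_s=\sum_{i=1}^k q_i\,\N(z_i,s^2)+\rho\,\N(0,1),\qquad 0\le s\le \tfrac12,
$$
where $k\ge2$, the $z_i$ are distinct, $q_1\ge\dots\ge q_k\ge0$ and $\rho=1-\sum q_i\in(0,1)$.

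\item\label{b4} Distinct points of $\mathcal E:=\{z_i-z_1,\ z_i-z_2:\ i\le k\}$ are more than $7|\Theta|$ apart.
\end{enumerate}

We call the components of variance $s^2$ {\em narrow} and the last one {\em wide}. For $s=0$ the narrow components are atoms, as occur, for example, in the exponential autoregression of \cite{GL}. The main special case is the contaminated normal law
\begin{equation}\label{cn}
q\,\N(0,s^2)+(1-q)\,\N(0,1).
\end{equation}
Here $q_2=0$ and $z_2$ is a dummy point that can be put far away, so \ref{b4} is no restriction. In general, \ref{b4} is needed only for the examples.

Let $\mathcal H(D,\delta_0)$ be the class of continuous pairs $(h,g)$ with $|h|,|g|\le D$ on $\RR$ and $|\delta|\ge\delta_0$ on $\Theta$. For such a pair, Doeblin's condition makes the chain uniformly ergodic. If $s>0$, the density $f$ of $\mu_s$ and the invariant density $\varphi(\cdot,\theta)$ are bounded, continuous and positive, and $|\ln f(y)|\le C_s(1+y^2)$. Thus, when $X_0$ has a density, all the assumptions of \cite{CK} hold. By Theorem 1.1 there, $n(\tilde\theta_n-\theta)$ converges in law and in all moments to
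$$
\tilde u=\frac{\int uZ(u)\dd u}{\int Z(u)\dd u},\qquad
Z(\pm u)=\prod_{l=1}^{N_\pm(u)}\frac{f(\eps_l^\pm\pm\delta(\theta))}{f(\eps_l^\pm)},\quad u\ge0 .
$$
Here $N_\pm$ are Poisson processes of intensity $\varphi(\theta,\theta)$, the $\eps_l^\pm$ have density $f$, and all of them are independent. The number $R(\theta):=\Ex_\theta\tilde u^2$ is the local asymptotic minimax bound on $n^2$ times the mean square error (see \cite{CK,IH}).

Our answers depend on the two heaviest narrow components. Put
\begin{equation}\label{ab}
a:=\frac{q_1}{q_1+\rho},\qquad b:=q_2+(1-\rho-q_2)\,a .
\end{equation}
Since $a=q_1+(1-\rho-q_1)a$, we have $0<b\le a<1$. Let $\gamma>0$ solve $a^\gamma+b^\gamma=1$, and set
$$
\Lambda(s):=\begin{cases}1,& a+b<1,\\ \ln(1/s),& a+b=1,\\ s^{1/\gamma-1},& a+b>1,\end{cases}
\qquad
r_n:=\begin{cases}n,& a+b<1,\\ n\ln n,& a+b=1,\\ n^\gamma,& a+b>1.\end{cases}
$$
The three cases correspond to $\gamma<1$, $\gamma=1$ and $\gamma>1$. The first result stays within the assumptions of \cite{CK} and gives the order of the smallest possible risk.

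\begin{theorem}\label{T1}
Assume \ref{b1} and \ref{b3}.

(i) For any $D,\delta_0>0$ there is $c>0$ such that, for all $s\in(0,\frac12]$ and all $(h,g)\in\mathcal H(D,\delta_0)$,
$$
\int_\Theta R(\theta)\dd\theta\ge c\,\Lambda(s)^{-2}.
$$

(ii) Under \ref{b4} there are $D,\delta_0,C>0$ such that, for each $s\in(0,\frac12]$, some piecewise linear pair in $\mathcal H(D,\delta_0)$ satisfies
$$
\sup_{\theta\in\Theta}R(\theta)\le C\,\Lambda(s)^{-2}.
$$
\end{theorem}

At $s=0$ the rate itself may change. We say that a rate $r_n$ {\em cannot be beaten on} a set $U\subset\Theta$ if every sequence of estimators $\bar\theta_n$ satisfies
\begin{equation}\label{beat}
\lim_{\eta\to0}\ \limsup_{n\to\infty}\int_U\Pb_\theta\big(r_n|\bar\theta_n-\theta|<\eta\big)\dd\theta=0 .
\end{equation}
By Fatou's lemma, $r_n(\bar\theta_n-\theta)$ then tends to zero in probability only for a null set of $\theta\in U$, as in Le Cam's theorem on superefficiency \cite{LC}.

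\begin{theorem}\label{T2}
Assume \ref{b1} and \ref{b3} with $s=0$.

(i) For any $h,g$ satisfying \ref{b2}, the rate $r_n$ cannot be beaten on $\Theta$.

(ii) Under \ref{b4}, for every $\eta>0$ there are bounded $h,g$ satisfying \ref{b2} and a set $K\subset\Theta$ with $|\Theta\setminus K|<\eta$ such that
\begin{equation}\label{mom}
\sup_{n\ge2}\ \sup_{\theta\in K}\ r_n^p\,\Ex_\theta|\tilde\theta_n-\theta|^p<\infty,\qquad p>0 .
\end{equation}
The chain is uniformly ergodic. If $a+b>1$, the functions $h,g$ are H\"older continuous of every order less than one.
\end{theorem}

\begin{remark}
For the law \eqref{cn} we have $a=q$ and $b=q^2$. The critical weight is therefore $q=(\sqrt5-1)/2$, and $\gamma=\ln\frac{1+\sqrt5}2\big/\ln\frac1q$. For $q=0.9$, the least risk has order about $s^{1.56}$ and the best rate at $s=0$ is about $n^{4.57}$. At a single prescribed $\theta$ one can make $R(\theta)$ of order $s^2$ by taking $h\equiv\theta$. This is why the lower bounds are integrated over $\theta$.
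\end{remark}

The last result shows that a rate faster than $n$ is impossible in Theorem \ref{T2}(ii) if $h,g$ are Lipschitz or if $K$ contains an interval. It holds for much more general innovations:

\begin{enumerate}
\renewcommand{\theenumi}{({\bf b\arabic{enumi}})}
\renewcommand{\labelenumi}{\theenumi}
\setcounter{enumi}{4}
\item\label{b5} The innovation law is $\nu({\rm d}x)+F(x)\dd x$, where the measure $\nu$ has bounded support, $\int F\ge\rho>0$, and $0\le F(x)\le\bar F(|x|)$ for a bounded nonincreasing integrable $\bar F$.
\end{enumerate}

\begin{theorem}\label{T3}
Assume \ref{b1} and \ref{b5}, and let $h,g$ be continuous. The rate $n$ cannot be beaten

(i) on $\Theta$, if $h$ and $g$ are locally Lipschitz;

(ii) on some open dense subset of $\Theta$, if $\nu$ has finite support;

(iii) on $\Theta$, if every atom of $\nu$ has mass less than $\rho$.
\end{theorem}

Theorems \ref{T2}(i) and \ref{T3} require no ergodicity. Part (iii) covers innovation densities with poles.

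\begin{remark}
The mechanism is as follows. Each visit to $\Theta$ asks whether $X_j<\theta$, and the functions $h,g$ can use the answer to choose the next question. The chain thus searches for its own threshold, until a wide innovation erases what it has learned. Under \eqref{cn} and \ref{b2}, only one of the two answers can be followed at once by a nearby question. The other needs two steps. Search with answer costs $1$ and $2$ is Fibonacci search, which explains the golden ratio.

The equation $a^\gamma+b^\gamma=1$ and the associated trees are classical in coding and search with unequal costs \cite{Sh,KR}. Markov designs that concentrate near an unknown threshold go back to the up-and-down method \cite{DM}.
\end{remark}

\section{The Proofs}

All three theorems come down to the number of observations that fall near the threshold. We bound it from above in Section \ref{s-visits} and derive the lower bounds in Section \ref{s-lower}. The examples are built in Sections \ref{s-frame}--\ref{s-atoms}, and Theorem \ref{T3} is proved in Section \ref{s-lip}.

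\begin{remark}
The letters $c,C$ denote positive constants that do not depend on $n$, $s$, $t$, $\lambda$ or $\theta$. We write $x\asymp y$ if $cy\le x\le Cy$. Lebesgue measure is $|\cdot|$, and $\Pb_{\theta,x}$ refers to the chain started at $x$.
\end{remark}

\subsection{Weighted words}

A {\em word} $v$ is a finite, possibly empty, sequence of signs $\pm$. Its length is $|v|$, and $v+$, $v-$ are its two extensions. Its weight $w(v)$ is the product of a factor $a$ for each plus and a factor $b$ for each minus. Put
$$
S(\lambda):=\sum_{v:\,w(v)\ge\lambda}w(v),\qquad\lambda>0 .
$$
Sorting the words by their first letter gives
\begin{equation}\label{Srec}
S(\lambda)=1+aS(\lambda/a)+bS(\lambda/b),\qquad 0<\lambda\le1 .
\end{equation}

For $\lambda\le1$, the words with $w(v)\ge\lambda$ form a finite binary tree. Let $N(\lambda)\ge1$ be their number. The tree has $N(\lambda)+1$ outer leaves. Their weights lie in $[b\lambda,\lambda)$, and the $\gamma$-th powers of these weights sum to one. Hence $N(\lambda)\asymp\lambda^{-\gamma}$. Since $S(\lambda)=\lambda N(\lambda)+\int_\lambda^1N(u)\dd u$, the order of $S(\lambda)$ is $1$, $\ln(e/\lambda)$ or $\lambda^{1-\gamma}$ in the three cases. In particular, for $n\ge2$, $0<s\le\frac12$ and $\kappa,\lambda\in(0,1]$,
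\begin{equation}\label{Sas}
nS(1/n)\asymp r_n,\qquad S\big(s\Lambda(s)\big)\asymp\Lambda(s),\qquad S(\kappa\lambda)\le C_\kappa S(\lambda).
\end{equation}

\subsection{Visits near the threshold}\label{s-visits}

Here we assume only \ref{b1}, \ref{b5} and continuity of $h,g$. Mark each innovation according to the part of the law from which it is drawn, and call it {\em diffuse} if it comes from $F$. Fix any $B$ such that $|h|,|g|\le B$ on $\Theta$ and $\nu(\Theta-y)=0$ for $|y|>B$.

A time $j\ge1$ is a {\em reset} if $\eps_j$ is diffuse and, in addition, $|m(X_{j-1},\theta)|\le B$ or $X_j\in\Theta$. Given the past, the law of $X_j$ on this event has a density bounded by
$$
F^*(x):=\bar F\big((|x|-B)_+\big)+\bar F(0)\1_{\{x\in\Theta\}} .
$$
This function is integrable and does not depend on $\theta$.

Let $\zeta\le\infty$ be the first reset. For an interval $I\subset\Theta$, a Borel set $A\subset I$ and $t>0$, define
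$$
V(x,\theta):=\Ex_{\theta,x}\sum_{0\le j<\zeta}\1_{\{X_j\in I,\ |X_j-\theta|\le t\}},\qquad
\|V\|_A:=\sup_{x\in I}\int_AV(x,\theta)\dd\theta .
$$

\begin{lemma}\label{L-test}
With $C=1+\int F^*$,
\begin{equation}\label{occ}
\int_A\sum_{j<n}\Pb_\theta\big(X_j\in I,\ |X_j-\theta|\le t\big)\dd\theta\le Cn\|V\|_A .
\end{equation}
Moreover, for every estimator $\bar\theta_n$ and every integer $M\ge1$,
\begin{equation}\label{test}
\int_A\Pb_\theta\Big(|\bar\theta_n-\theta|<\frac t{2M}\Big)\dd\theta\le t+\frac{|\Theta|}M+Cn\|V\|_A .
\end{equation}
\end{lemma}

\begin{proof}
For $x\notin I$, the value $m(x,\theta)$ is the same for all $\theta\in I$. Stopping the chain at its first visit to $I$ therefore shows that $\int_AV(x,\theta)\dd\theta\le\|V\|_A$ for every real $x$. Cut the trajectory at the resets. By the Markov property, the sum in \eqref{occ} is at most
$$
\Ex V(X_0,\theta)+n\int F^*(x)V(x,\theta)\dd x .
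$$
Integration over $A$ gives \eqref{occ}.

To prove \eqref{test}, discard the $\theta$ with $\theta+t\notin I$, which costs at most $t$. Let $\theta\le\theta'\le\theta+t$, and drive the two chains by the same $X_0$ and the same innovations. They agree up to time $n$ unless the first one visits $[\theta,\theta+t)$ before time $n$. By \eqref{occ}, the remaining integral is at most $Cn\|V\|_A$ plus
$$
\frac1M\sum_{i=1}^M\int\Pb_{\theta+it/M}\Big(|\bar\theta_n-\theta|<\frac t{2M}\Big)\dd\theta
\le\frac1M\int_\Theta\sum_{i=1}^M\Pb_{\theta'}\Big(\Big|\bar\theta_n-\theta'+\frac{it}M\Big|<\frac t{2M}\Big)\dd\theta' .
$$
The $M$ events on the right are disjoint.
\end{proof}

The next lemma says that no choice of $h,g$ does better than a weighted binary search.

\begin{lemma}\label{L-tree}
Let $q_1\ge q_2\ge0$ and $q_1>0$, and define $a,b$ by \eqref{ab}. Suppose that for all $y\in\RR$ and $x\in I$,
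\begin{equation}\label{conc}
\nu(I-y)\le q_1,\qquad \min\big\{\nu(I-h(x)),\ \nu(I-g(x))\big\}\le q_2 .
\end{equation}
Then for every $\lambda>0$,
$$
\|V\|_I\le\frac{\lambda|I|}{1-a}+2tS(\lambda).
$$
\end{lemma}

\begin{proof}
Let $\theta\in I$ and $\tau:=\min\{j\ge1:X_j\in I\}$. Denote by $e_l(y)$ the probability of $\{\tau\le l,\ \tau<\zeta\}$ when $m(X_0,\theta)=y$. We show by induction that $e_l\le a$, starting from $e_0=0$. If $|y|>B$, the next step cannot enter $I$ without a reset, so $e_{l+1}(y)\le a$. If $|y|\le B$, every diffuse innovation is a reset, so
$$
e_{l+1}(y)\le\nu(I-y)+\big(1-\rho-\nu(I-y)\big)a .
$$
The right side increases with $\nu(I-y)$. It is therefore at most $a$, and it is at most $b$ when $\nu(I-y)\le q_2$.

For $x\in I$, the measure $\Pb_{\theta,x}(\tau<\zeta,\ X_\tau\in\cdot)$ depends on $\theta\in I$ only through the regime of $x$. Call it $Q^+_x$ if $\theta>x$ and $Q^-_x$ if $\theta\le x$. We have just shown that one of these two measures has mass at most $b$ and the other at most $a$.

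Let $V_l$ be the part of $V$ due to the first $l$ visits to $I$. Then $V_0=0$, $V_l\uparrow V$ and
$$
V_{l+1}(x,\theta)=\1_{\{|x-\theta|\le t\}}+\int V_l(x',\theta)\,Q^\pm_x({\rm d}x').
$$
In particular $V_l\le1/(1-a)$. We claim that
$$
\int_JV_l(x,\theta)\dd\theta\le\frac{\lambda|J|}{1-a}+2tS(\lambda)
$$
for all $x\in I$, all intervals $J\subset I$ and all $\lambda>0$. This is clear if $l=0$ or $\lambda>1$. Assume it for $l$, and let $\lambda\le1$. The point $x$ cuts $J$ into two possibly empty intervals $J'$ and $J''$, on which the mass of the relevant $Q_x^\pm$ is at most $a$ and $b$, respectively. Apply the claim on $J'$ with $\lambda/a$ and on $J''$ with $\lambda/b$. This gives
$$
\int_JV_{l+1}(x,\theta)\dd\theta\le2t+\frac{\lambda(|J'|+|J''|)}{1-a}+2t\big(aS(\lambda/a)+bS(\lambda/b)\big),
$$
and \eqref{Srec} completes the induction.
\end{proof}

\subsection{The lower bounds}\label{s-lower}

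Assume \ref{b3} and $|\delta|\ge\delta_0$ on $\Theta$. Choose $d>0$ so that $3d$ is less than $\delta_0$ and less than all distances between the $z_i$. Let $\nu$ be the sum of the narrow components, the $i$-th one restricted to $[z_i-d,z_i+d]$. For $|y|>d$ and $0<s\le\frac12$,
$$
s^{-1}e^{-y^2/(2s^2)}\le s^{-1}e^{-d^2/(4s^2)}e^{-y^2/4}\le Ce^{-y^2/4}.
$$
Hence \ref{b5} holds with the same $\bar F$ for all $s\in[0,\frac12]$.

If $|I|\le d$, a translate of $I$ meets at most one of the intervals $[z_i-d,z_i+d]$. For $x\in I$, the translates $I-h(x)$ and $I-g(x)$ cannot meet the same one. So \eqref{conc} holds.

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Split $\Theta$ into finitely many intervals $I$ of length at most $d$. Apply Lemmas \ref{L-test} and \ref{L-tree} with $t=1/(Mr_n)$ and $\lambda=\kappa/n$, where $\kappa\in(0,1)$. By \eqref{Sas},
$$
\limsup_n\int_I\Pb_\theta\Big(r_n|\bar\theta_n-\theta|<\frac1{2M^2}\Big)\dd\theta\le C\kappa+\frac{C_\kappa}M .
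$$
Let $M\to\infty$ and then $\kappa\to0$.
\end{proof}

For $s>0$ we compare $R$ with the invariant density. The constant $1/2$ below is the risk for an infinitely large jump (cf. \cite{DN}).

\begin{lemma}\label{L-risk}
Uniformly over $s\in(0,\frac12]$ and $(h,g)\in\mathcal H(D,\delta_0)$,
$$
\tfrac12\le\varphi(\theta,\theta)^2R(\theta)\le C .
$$
\end{lemma}

\begin{proof}
By scaling $u$, we may take the intensity equal to one. Let $\tau_\pm$ be the first jump times of $N_\pm$, and put $T=\tau_-+\tau_+$. The variable $\tilde u+\tau_-$ is a function of $T$, the later spacings and the $\eps_l^\pm$. Given these, $\tau_-$ is uniform on $(0,T)$. Hence $\Ex\tilde u^2\ge\Ex T^2/12=1/2$.

Put $H:=1-\int\sqrt{f(y)f(y+\delta(\theta))}\dd y$. Comparing half-lines shows that the total variation distance between these two densities is at least $\mu_s((0,\delta_0])\ge c$. This distance is also at most $\sqrt{2H}$, so $H$ is bounded away from zero.

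We have $\Ex Z(x)^{1/2}=e^{-H|x|}$, and subadditivity of the square root gives
$$
\Ex\Big(\int_0^\infty Z\Big)^{1/2}\le\Gamma(3/2)\sum_{l\ge0}(1-H)^l=\frac{\sqrt\pi}{2H}.
$$
For $x>0$, the ratio $\int_x^\infty Z/\int Z$ is at most one, and $\int Z\ge\tau_-$. By independence of the increments of $\ln Z$,
$$
\Ex\frac{\int_x^\infty Z}{\int Z}\le\Ex\tau_-^{-1/2}\ \Ex\Big(\int_x^\infty Z\Big)^{1/2}\le\frac{\pi}{2H}e^{-Hx}.
$$
The left tail obeys the same bound. Since $\tilde u^2\le\int u^2Z/\int Z$, integration against $2x\dd x$ gives $\Ex\tilde u^2\le2\pi/H^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Fix an interval $I\subset\Theta$ with $0<|I|\le d$, and let $I'$ be its middle half. By Lemma \ref{L-risk} and Jensen's inequality, it is enough to show that
\begin{equation}\label{diag}
\int_{I'}\varphi(\theta,\theta)\dd\theta\le C\Lambda(s).
\end{equation}
As $\varphi\le1/s$, we may assume $s<|I|/4$. One value of $B$ serves the whole class $\mathcal H(D,\delta_0)$. Divide \eqref{occ} by $n$, let $n\to\infty$, and use Lemma \ref{L-tree} with $t=s$ and $\lambda=s\Lambda(s)$. In view of \eqref{Sas},
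$$
\int_{I'}\int_{\theta-s}^{\theta+s}\varphi(x,\theta)\dd x\dd\theta\le Cs\Lambda(s).
$$
A normal density $\psi$ of variance at least $s^2$ satisfies $\psi(x+u)+\psi(x-u)\ge2e^{-1/2}\psi(x)$ for $|u|\le s$. The density $\varphi(\cdot,\theta)$ is a mixture of such densities. The inner integral is therefore at least $2se^{-1/2}\varphi(\theta,\theta)$, and \eqref{diag} follows.
\end{proof}

\subsection{Building a search into the regression functions}\label{s-frame}

In Sections \ref{s-frame}--\ref{s-atoms} we assume \ref{b4} and take $\Theta=(0,1)$. This is achieved by an affine change of the state variable, which rescales the $z_i$, $s$ and the wide component by a fixed factor and does not affect the arguments.

Let $W=[-3,4]$. By \ref{b4}, the intervals $W+e$, $e\in\mathcal E$, are disjoint. Fix a compact interval $W_0$ disjoint from all of them. Given continuous maps $A^\pm:W\to W$ and $A^0:W_0\to W$, define $h,g$ as follows.

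\begin{itemize}
\item On $W$, put $h=A^+-z_1$ and $g=A^--z_2$.
\item On $W_0$ and on each $W+e$ with $e\ne0$, the same one of $h,g$ is active for all $\theta\in\Theta$. Let it equal $A^0(x)-z_1$ on $W_0$ and $x-e-z_1$ on $W+e$. Define the other by $g-h=z_1-z_2$.
\item Extend both functions linearly between these intervals and by constants beyond them.
\end{itemize}

Then $|\delta-(z_1-z_2)|\le7$ everywhere. Thus $(h,g)\in\mathcal H(D,\delta_0)$, where $\delta_0=|z_1-z_2|-7>0$ and $D$ does not depend on the three maps.

To a state $x\in W\cup W_0$ we assign a {\em target} $y$. It is $A^0(x)$ on $W_0$. On $W$ it is $A^+(x)$ if $x<\theta$ and $A^-(x)$ if $x\ge\theta$.

Let first $s=0$. A narrow innovation takes the chain from $x$ to $y+e$ with $e\in\mathcal E$. Here $e=0$ exactly when the innovation is $z_1$, or, for the target $A^-(x)$, when it is $z_2$. If $e\ne0$, a further innovation $z_i$ leads to $y+z_i-z_1$, and this repeats until $z_1$ is drawn. We call this passage to $y$ a {\em transfer}. It {\em succeeds} if it ends before a wide innovation occurs. By \eqref{ab}, the probability of success is $a$ for the targets $A^0(x)$ and $A^+(x)$, and $b$ for $A^-(x)$.

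For $s>0$, write the narrow innovations as $z_i+s\chi$ with $\chi$ standard normal. Define success and the duration $T$ of a transfer through the labels $i$, exactly as above. Conditionally on success, put
$$
\Xi:=\sum_{j\le T}\chi_j,\qquad\Xi^*:=\sum_{j\le T}|\chi_j| .
$$
The duration has a geometric tail and is independent of the $\chi_j$. So $\Ex\Xi^*\le C_0$ for a constant $C_0$, and $(\Xi,\Xi^*)$ has the same law as $(-\Xi,\Xi^*)$. If $y\in[0,1]$ and $s\Xi^*\le1$, the intermediate states lie in the intended intervals $W+e$, and the transfer ends at $y+s\Xi$.

A {\em run} is a trajectory started from the uniform law on $W_0$ and stopped just before the first wide innovation. Since $|m|\le D$, the wide part of the transition kernel dominates $c_0$ times the uniform law on $W_0$, for a constant $c_0>0$.

\subsection{The example for $s>0$}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
By Lemma \ref{L-risk}, we need $\varphi(\theta,\theta)\ge c\Lambda(s)$ on $\Theta$. The wide component alone gives $\varphi\ge c$ on $\Theta$, so only small $s$ matter. Let $\lambda=Ms\Lambda(s)\le1$, where $M\ge1$ is a large constant. By \eqref{Sas}, $c_M\Lambda(s)\le S(\lambda)\le C\Lambda(s)$, with $C$ independent of $M$.

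Order the words with $w(v)\ge\lambda$ so that $v$ comes after all words beginning with $v-$ and before all words beginning with $v+$. In this order, tile $[0,1]$ by closed intervals $I_v$ of lengths $\ell_v=w(v)/S(\lambda)$. Put $\eta_v=(s/\ell_v)^{1/2}$. We have $\ell_v\ge Ms/C$, and along a branch each length is at most $a$ times the preceding one. Therefore we can fix $M$ so that, along every branch,
\begin{equation}\label{loss}
(1+2C_0)\sum\eta_v\le\tfrac12 .
\end{equation}

The {\em core} of $I_v$ is the concentric closed interval of length $(1-\eta_v)\ell_v$. Let $A^\pm$ map it affinely onto $I_{v\pm}$, or to $0$ if $w(v\pm)<\lambda$. Extend $A^\pm$ linearly between the cores and by constants beyond them. Let $A^0$ map $W_0$ affinely onto $I_\emptyset$.

Fix $\theta\in\Theta$ and a word $v$ with $\theta\in I_v$. Let $v_0=\emptyset,v_1,\dots,v_l=v$ be its prefixes, and number the transfers of a run from $0$. We claim that transfer $i$ ends in $I_{v_i}$ with a law that dominates the density
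\begin{equation}\label{dens}
x\mapsto \kappa_i\,\frac{a\,w(v_i)}{\ell_{v_i}}\,\Pb\big(x-s\Xi\in I_{v_i},\ s\Xi^*\le1\big),
\qquad \kappa_i:=\prod_{j<i}(1-\eta_{v_j})(1-2C_0\eta_{v_j}).
\end{equation}
For $i=0$ this holds because the target is uniform on $I_\emptyset$. Suppose it holds for some $i<l$. For $x$ in the core, Markov's inequality bounds the probability in \eqref{dens} from below by
$$
\Pb\big(s\Xi^*\le\eta_{v_i}\ell_{v_i}/2\big)\ge1-2C_0\eta_{v_i}.
$$
So the law dominates $\kappa_{i+1}a\,w(v_i)$ times the uniform law on the core. By the choice of the order, the core lies to the left of $\theta$ if $v_{i+1}=v_i+$, and to the right otherwise. The next target is thus uniform on $I_{v_{i+1}}$, and the transfer succeeds with probability $w(v_{i+1})/w(v_i)$. This proves the claim.

By \eqref{loss}, $\kappa_l\ge\frac12$. For every $x\in I_v$, symmetry shows that the probability in \eqref{dens} with $i=l$ is at least $\frac12\Pb(s\Xi^*\le\ell_v/2)\ge\frac14$. Hence the mean occupation measure of a run has density at least $aS(\lambda)/8$ on $I_v$.

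Decompose the stationary chain according to the time of its last wide innovation. This shows that the invariant law dominates $c_0$ times the mean occupation measure of a run. Since $\varphi(\cdot,\theta)$ is continuous, $\varphi(\theta,\theta)\ge c_0aS(\lambda)/8\ge c\Lambda(s)$.
\end{proof}

\subsection{The examples for $s=0$}\label{s-atoms}

Now one pair $h,g$ has to work for all $n$, so the search must have infinite depth. We first reduce \eqref{mom} to a property of a single run.

\begin{lemma}\label{L-bayes}
Let $s=0$, and let $h,g$ be as in Section \ref{s-frame}. Suppose that for all $\theta\in K$ and $0<t\le t_0$, each of the intervals $[\theta-t,\theta)$ and $(\theta,\theta+t]$ is visited by a run with probability at least $ct\Lambda(t)$. Then \eqref{mom} holds.
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{z_i:q_i>0\}$. The likelihood is the product of the transition densities, taken with respect to Lebesgue measure plus the counting measure on $(h(x)+\mathcal Z)\cup(g(x)+\mathcal Z)$. It is a.s. positive at the true $\theta$ and constant on an interval to its left, so $\tilde\theta_n$ is well defined.

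Since $\delta(x)\ne0$, each of the finite sets $h(x)+\mathcal Z$ and $g(x)+\mathcal Z$ has a point outside the other. Thus, given $X_j=x$, with probability at least $\min\{q_i:q_i>0\}$ the value $X_{j+1}$ is an atom of the true regime only. Call such a visit {\em conclusive}. It makes the likelihood vanish at every parameter that assigns the other regime to $x$. After conclusive visits to both intervals of the lemma, the posterior is carried by $[\theta-t,\theta+t]$.

Split the transition kernel in the usual way \cite{MT}: at each step, with probability $c_0$, the chain regenerates from the uniform law on $W_0$. This mass is taken from the wide part of the kernel. The cycles between regenerations are i.i.d., and each begins with a run. Hence each contains a conclusive visit to a given one of the two intervals with probability at least $ct\Lambda(t)$. Outside an event of probability $Ce^{-cn}$, at least $\lfloor c_0n/2\rfloor$ cycles are completed by time $n$. Therefore
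$$
\Pb_\theta\big(|\tilde\theta_n-\theta|>t\big)\le Ce^{-cnt\Lambda(t)}+Ce^{-cn},\qquad\theta\in K,\quad t\le t_0 .
$$
For large $n$ and $t\le n^{-1/2}$, we have $nt\Lambda(t)\ge\frac12(r_nt)^{1/\max(\gamma,1)}$. At $t=n^{-1/2}$ the bound is at most $Ce^{-c\sqrt n}$. Since $|\tilde\theta_n-\theta|\le1$, integration in $t$ gives \eqref{mom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
We may assume $\eta<1$. If $a+b<1$, let $A^0$ map $W_0$ affinely onto $W$ and let $A^\pm$ be the identity. Lemma \ref{L-bayes} then applies with $K=\Theta$.

In the other two cases we use nested intervals. Put $J_\emptyset=[-1,2]$. Cut each $J_v$ at a point $u_v$ into a left part $J_{v-}$ and a right part $J_{v+}$, of relative lengths $b^\gamma$ and $a^\gamma$. Then $|J_v|=3w(v)^\gamma$. If $v$ is a proper prefix of $v'$, the point $u_v$ is not interior to $J_{v'}$, and so
\begin{equation}\label{sep}
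|u_v-u_{v'}|\ge b^\gamma|J_{v'}| .
\end{equation}

\medskip\noindent{\em The case $a+b>1$.}
For a small $\kappa\in(0,b^\gamma)$, put $d_v=\kappa|J_v|(1+|v|)^{-2}$ and $G_v=[u_v-d_v,u_v+d_v]$. Then $G_v$ lies in the interior of $J_v$. Let
$$
K:=\{\theta\in\Theta:\ |\theta-u_v|\ge4b^{-\gamma}d_v\text{ for all }v\}.
$$
Since $\sum_vd_v=\kappa\pi^2/2$, we have $|\Theta\setminus K|<\eta$ for small $\kappa$. Call $v$ {\em live} if $J_v$ meets $K$.

The intervals $G_v$ of live words are disjoint. Indeed, if $G_v$ meets $G_{v'}$ and $v\ne v'$, one word, say $v$, is a prefix of the other. Then $|u_v-u_{v'}|\le2d_v$. By \eqref{sep}, all of $J_{v'}$ lies within $2d_v(1+b^{-\gamma})<4b^{-\gamma}d_v$ of $u_v$, so $v'$ is not live.

Define $A^0\equiv u_\emptyset$ and
$$
A^\pm(x):=x+\sum_{v\text{ live}}(u_{v\pm}-u_v)\Big(1-\frac{|x-u_v|}{d_v}\Big)_+ .
$$
For live $v$, these maps send $G_v$ into $J_v$ and $u_v$ to $u_{v\pm}$. The H\"older constant of order $\varrho<1$ of the $v$-th summand is at most
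$$
|J_v|\,d_v^{-\varrho}=\kappa^{-\varrho}|J_v|^{1-\varrho}(1+|v|)^{2\varrho}.
$$
This is bounded in $v$, because $|J_v|\le3a^{\gamma|v|}$. The summands have disjoint supports, so $A^\pm$, and hence $h,g$, are H\"older of order $\varrho$.

Let $\theta\in K$. The words with $\theta\in J_v$ form a branch of live words, and a run visits the point $u_v$ of such a word with probability at least $a\,w(v)$. For $t<1$, take the first word of the branch with $|J_v|\le t$. The endpoints of $J_v$ lie in $[\theta-t,\theta)$ and $(\theta,\theta+t]$. They are cut points of proper prefixes of $v$, whose weights exceed $(t/3)^{1/\gamma}$. Since $t\Lambda(t)=t^{1/\gamma}$, Lemma \ref{L-bayes} applies.

\medskip\noindent{\em The case $a+b=1$.}
Now $\gamma=1$, and the last construction gives only the rate $n$. To gain the logarithm, each run will use a randomly shifted copy of the tree. The shift is revealed one digit at a time.

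{\em Step 1: the states.} Fix an integer $M\ge2+24/b$. A {\em state} of level $l$ is a pair $\sigma=(v,\omega)$, where $|v|=l$ and $\omega\in[0,1)$ is a multiple of $M^{-l-1}$. Its position is $x_\sigma=u_v+\omega$. Its $\pm$ successors are $(v\pm,\omega+iM^{-l-2})$, $0\le i<M$. Their positions are within $4a^l$ of $x_\sigma$.

Choose $d_\sigma>0$ with $4\sum d_\sigma<\eta$, and put
$$
K:=\{\theta\in\Theta:\ |\theta-x_\sigma|\ge2d_\sigma\text{ for all }\sigma\},\qquad O_\sigma:=(x_\sigma-d_\sigma,x_\sigma+d_\sigma).
$$
Call a state of level $l$ {\em live} if ${\rm dist}(x_\sigma,K)\le4a^l$. Each $O_\sigma$ is at a positive distance from $K$, so it meets $O_\tau$ for only finitely many live $\tau$. Pick distinct points in the intervals $O_\sigma$ of the live states. Each of these points is isolated from the others. We can therefore surround them by disjoint nondegenerate closed intervals $G_\sigma\subset O_\sigma$. The {\em core} of $\sigma$ is the middle third of $G_\sigma$.

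{\em Step 2: the maps.} Cut the core of a live state of level $l$ into $M$ equal parts. In the $i$-th part, take the concentric interval of relative length $1-2^{-l-2}$. Let $A^\pm$ map it affinely onto the core of the $i$-th $\pm$ successor, or act on it as the identity if that successor is not live. Let $A^\pm$ be the identity outside the interiors of the $G_\sigma$, and interpolate linearly on the rest of each $G_\sigma$.

The function $A^\pm(x)-x$ is a sum of continuous functions with disjoint supports, whose suprema tend to zero. Hence $A^\pm$ is continuous. In the same way, let a piecewise linear $A^0$ map the middle halves of $M$ equal parts of $W_0$ onto the cores of the states of level $0$, all of which are live.

Fix $\theta\in K$. A point of $G_\sigma$ lies on the same side of $\theta$ as $x_\sigma$, and at most twice as far from it. Call $\sigma=(v,\omega)$ {\em reachable} if it and all its predecessors are live and, at each predecessor $\tau$, the next letter of $v$ is a plus exactly when $x_\tau<\theta$. Let $\Omega_\sigma$ be the event that the successive transfers of a run end in the cores of these predecessors and then in the core of $\sigma$. Affine maps preserve uniformity, so for a reachable state of level $l$,
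\begin{equation}\label{reach}
\Pb_\theta(\Omega_\sigma)\ge\frac a{2M}\,w(v)\prod_{i<l}\frac{1-2^{-i-2}}M\ge\frac a4\,w(v)M^{-l-1}.
\end{equation}

{\em Step 3: counting.} For small $t$, consider the levels $l$ with
\begin{equation}\label{levels}
2M^{-l-1}\le t\le b^{l+1}.
\end{equation}
Since $M>1/b$, there are at least $c\ln(1/t)$ of them, and all of them are large. Let $\mathcal B$ be the set of points within $3M^{-|v'|-1}/b$ of $u_{v'}$ for some word $v'$. Then $|\mathcal B|\le6/(b(M-2))\le\frac14$. Call $v$ {\em good} if $J_v\subset(\theta-1,\theta)$ and $J_v\not\subset\mathcal B$. The intervals of the good words of length $l$ have total length at least $1-6a^l-\frac14\ge\frac12$. So their weights sum to at least $\frac16$.

Let $v$ be good, with $l=|v|$ as in \eqref{levels}. Take any $\xi$ such that
$$
y:=\theta-\xi\in(u_v-t,\ u_v-t/2).
$$
As $b|J_v|\ge3t$, the point $y$ lies in $J_v$, at a distance of at least $b|J_v|/2$ from its ends. In particular $\xi\in(0,1)$. Let $\xi_i$ be $\xi$ rounded down to a multiple of $M^{-i-1}$, and let $v_i$ be the prefix of $v$ of length $i$. Then
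$$
x_{(v_i,\xi_i)}-\theta=(u_{v_i}-y)-(\xi-\xi_i),\qquad0\le\xi-\xi_i<M^{-i-1}.
$$
It follows that all the states $(v_i,\xi_i)$, $i\le l$, are live, and that the last one has its position in $(\theta,\theta+t)$.

Suppose that $|u_{v_i}-y|<M^{-i-1}$ for some $i<l$. Then $b|J_v|/2<M^{-i-1}$ and hence $J_v\subset\mathcal B$, which is excluded. So $x_{(v_i,\xi_i)}-\theta$ has the sign of $u_{v_i}-y$ for every $i<l$. This means that $(v,\xi_l)$ is reachable. As $\xi$ varies, we obtain at least $tM^{l+1}/2$ such states for each good $v$.

Among all the states so obtained, none is a predecessor of another. Otherwise \eqref{sep} and \eqref{levels} would put their positions at least $3t-t/2$ apart, although both lie in $(\theta,\theta+t)$. The corresponding events $\Omega_\sigma$ are therefore disjoint. By \eqref{reach}, each level contributes probability at least $at/48$. Thus a run visits $(\theta,\theta+2t]$ with probability at least $ct\ln(1/t)$.

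The same argument with $y\in(u_v,u_v+t/2)$ treats $[\theta-2t,\theta)$. Lemma \ref{L-bayes} completes the proof.
\end{proof}

\subsection{When the rate $n$ cannot be beaten}\label{s-lip}

We return to the setting of Section \ref{s-visits}. A search makes progress only if the chain comes back on the other side of the threshold. The following lemma makes this precise.

\begin{lemma}\label{L-cross}
Let $A\subset I$. Suppose that for all $\theta\in A$ and $x\in I\setminus\{\theta\}$, the $\Pb_{\theta,x}$-probability of visiting, before $\zeta$, a point of $I$ in the regime opposite to that of $x$ is at most $\frac14$. Then $\|V\|_A\le8t/\rho$.
\end{lemma}

\begin{proof}
Each visit to $I$ is followed by a reset with probability at least $\rho$. So the mean number of visits before $\zeta$ is at most $1/\rho$, and $\|V\|_A<\infty$.

Fix $x\in I$ and $\theta_1\in A$ with $\theta_1>x$. Let $T$ be the time of the first visit to $I\cap[\theta_1,\infty)$. Up to time $T$, the trajectory and its resets are the same for all $\theta\in A_1:=A\cap[\theta_1,\infty)$. After integration over $A_1$, each visit to $I$ before $T$ contributes at most $2t$. Hence
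$$
\int_{A_1}V(x,\theta)\dd\theta\le\frac{2t}\rho+\Pb_{\theta_1,x}(T<\zeta)\,\|V\|_A\le\frac{2t}\rho+\frac14\|V\|_A .
$$
Letting $\theta_1$ decrease, we get the same bound over $A\cap(x,\infty)$. For $\theta_1<x$, use $A\cap(-\infty,\theta_1]$ and the first visit to $I\cap(-\infty,\theta_1)$ instead. Adding the two bounds gives $\|V\|_A\le4t/\rho+\|V\|_A/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
If $\|V\|_A\le Ct$ for all $t>0$, then \eqref{test} with $t=1/(Mn)$ shows that the rate $n$ cannot be beaten on $A$. Property \eqref{beat} is preserved under countable unions and under adding null sets.

(i), (ii). Choose $L$ with $(1-\rho)^L\le\frac18$. A chain started in $\Theta$ stays in a fixed compact set for $L$ steps, as long as its innovations lie in the support of $\nu$. So we can take $B$ so large that the first diffuse innovation is a reset whenever it occurs by time $L$. Then $\Pb_{\theta,x}(\zeta>L)\le\frac18$ for $x\in\Theta$.

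For $e\in\RR^j$, let $\mathcal T(e)$ be the family of maps $\Phi=\Phi_j\circ\dots\circ\Phi_1$ with $\Phi_i\in\{h+e_i,\ g+e_i\}$. Say that $\Phi$ {\em crosses $\theta$ at scale $r$} if, for some $x$,
$$
0<|x-\theta|<r,\qquad|\Phi(x)-\theta|<r,\qquad(\Phi(x)-\theta)(x-\theta)\le0 .
$$
There is no crossing at small scales if $\Phi(\theta)\ne\theta$, or if $\Phi(\theta)=\theta$ and $\Phi'(\theta)=1$. Put
$$
\pi_r(\theta):=\sum_{j=1}^L\nu^{\otimes j}\{e:\ \text{some }\Phi\in\mathcal T(e)\text{ crosses }\theta\text{ at scale }r\}.
$$
The sets of pairs $(\theta,e)$ involved are projections of $\sigma$-compact sets, so $\pi_r$ is Borel. It decreases as $r\downarrow0$.

Let $|I|<r$ and $A=I\cap\{\pi_r\le\frac18\}$. If $j\le L$ and $j<\zeta$, the first $j$ innovations come from $\nu$, and $X_j=\Phi(X_0)$ for some $\Phi\in\mathcal T(\eps_1,\dots,\eps_j)$. The probability in Lemma \ref{L-cross} is therefore at most $\frac18+\pi_r(\theta)\le\frac14$. Consequently, the rate $n$ cannot be beaten on
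$$
U:=\{\theta\in\Theta:\ \lim_{r\to0}\pi_r(\theta)=0\}.
$$

In case (i), each $\Phi$ is locally Lipschitz. It is differentiable almost everywhere, and $\Phi'=1$ at almost every fixed point. By Fubini's theorem, $U$ has full measure.

In case (ii), only finitely many maps $\Phi$ occur. Their fixed point sets are closed, and so have closed nowhere dense boundaries. At any $\theta$ outside these boundaries, each $\Phi$ either moves $\theta$ or is the identity near $\theta$. Hence $U$ contains an open dense set.

(iii). As $|I|\to0$, the quantity $\sup_y\nu(I-y)$ tends to the mass of the largest atom of $\nu$, or to zero if there is none. So for all short $I$, condition \eqref{conc} holds with some $q_1=q_2\in(0,\rho)$. Then $a=b<\frac12$ and $S\le1/(1-2a)$. Letting $\lambda\to0$ in Lemma \ref{L-tree} gives $\|V\|_I\le Ct$.
\end{proof}

\section{Discussion}

The gain in Theorems \ref{T1} and \ref{T2} is due to feedback. In a threshold regression whose design does not depend on $\theta$, the left side of \eqref{occ} is at most $2nt$. The proof of \eqref{test} then shows that the rate $n$ cannot be beaten, whatever the noise.

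The jump condition \ref{b2} enters the lower bounds only through the second inequality in \eqref{conc}. Without it, Lemma \ref{L-tree} still applies with $b$ replaced by $a$, and for the law \eqref{cn} the resulting bound changes its form at $q=1/2$. The golden ratio thus reflects the separation of the regimes assumed in \cite{CK}. The normal shape of the wide component plays no role in Theorem \ref{T2}: the same proof works for any continuous positive density with an envelope as in \ref{b5}.

The examples for $s=0$ improve the rate at most thresholds, but they do not improve the order of the local minimax risk. By Theorem \ref{T3}(ii), for fixed continuous $h,g$ the mean square error of any estimator, averaged over any interval, is at least of order $n^{-2}$. Finally, our results give orders of magnitude only. We have not found the best constant in Theorem \ref{T1}, and we do not claim that $r_n(\tilde\theta_n-\theta)$ has a limit law in the examples of Theorem \ref{T2}.

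\end{document}
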